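# On Robust Bootstrap Confidence Intervals with Finite-Sample Coverage under Arbitrary Contamination

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The robust bootstrap of Salibián-Barrera (1998) gives asymptotic confidence intervals for the population value of a robust estimate when the scale is unknown. We construct a version whose coverage is at least nominal for every sample size $n\ge3$ and every distribution of i.i.d. data for which that value exists. It applies to simultaneous M-estimates of location and scale with bounded scores. It also applies to S- and MM-regression with smooth, eventually constant losses such as the bisquare, with no restriction on leverage.

At regular distributions, our location interval is asymptotically no longer than the original one. In regression, at regular distributions whose covariates have four moments, the half-length is at most $(Q+o_p(1))/\sqrt n$ for an explicit $Q$. No interval centered at the MM-estimate can use a smaller constant and keep its level over a contamination neighborhood, however small. If the confidence level is high enough, this is true for any center. For the usual bisquare MM-estimate with normal errors, the 95% critical value is about 4.62 instead of 1.96.

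## 2 Current state of knowledge

The observations $\mathbf z_1,\dots,\mathbf z_n$ are i.i.d., and $F_n$ is their empirical distribution. We write $Ff=\int f\,dF$ and

$$\mathcal Q_\epsilon(F)=\{(1-\epsilon)F+\epsilon G:\ G\text{ arbitrary}\}.$$

Throughout, $\zeta$ is a standard normal variable, $\Phi$ is its distribution function, and $z_a=\Phi^{-1}(1-a)$.

### 2.1 Robust Point Estimation

#### 2.1.1 M-estimates for location and scale

Let $\psi$ and $\chi$ be bounded Borel functions and let $b$ be a constant. For $\theta=(t,s)$ with $s>0$, put

$$\Psi_\theta(x)=\Big(\psi\big((x-t)/s\big),\ \chi\big((x-t)/s\big)-b\Big)'.$$

The simultaneous estimates of Huber (1964) solve $F_n\Psi_\theta=0$. Their population value is a solution $\theta_F=(T_F,s_F)$ of

$$F\Psi_\theta=0. \tag{1}$$

#### 2.1.2 S- and MM-estimates for regression

Now $\mathbf z=(y,\mathbf x)\in\mathbb R^{1+p}$ and $0<b<1$. Let $\rho_1\le\rho_0$ be even functions that are nondecreasing on $[0,\infty)$, vanish at zero and equal 1 outside a bounded interval. We assume that they have Lipschitz second derivatives, as Tukey's bisquare losses do. Put

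$$\ell_j(u,s)=\rho_j\big((y-\mathbf x'u)/s\big),\qquad j=0,1.$$

We call $\theta=(\beta_0,\beta_1,s)$, with $s>0$, an *MM-solution* for $F$ if

$$F\ell_0(\beta_0,s)=b,\qquad F\ell_j(\beta_j,s)=\min_uF\ell_j(u,s),\quad j=0,1. \tag{2}$$

At $F_n$, the vector $\beta_0$ is the S-estimate of Rousseeuw and Yohai (1984) and $\beta_1$ is the MM-estimate of Yohai (1987). The coefficient of interest is $e'\beta_1$, where $e$ is a coordinate vector. We denote it by $T_F$ at $F$ and by $T_n$ at $F_n$. Taking $\rho_1=\rho_0$ covers S-estimates.

### 2.2 Robust Inference

#### 2.2.1 The robust bootstrap

Theorem 5 of Salibián-Barrera (1998) concerns a reweighted form of the location and scale estimates, with the weights held at $\theta_F$. It shows that this statistic is asymptotically normal, and that a consistently estimable linear correction gives it the right covariance matrix.

Salibián-Barrera and Zamar (2002) proved that the resulting bootstrap is consistent for MM-regression at a fixed, sufficiently regular distribution. Its intervals have endpoints

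$$T_n\pm\big(z_{\alpha/2}\,\sigma+o_p(1)\big)/\sqrt n, \tag{3}$$

where $\sigma^2$ is the asymptotic variance.

Uniform asymptotic normality was proved by Salibián-Barrera and Zamar (2004) for location, and by Omelka and Salibián-Barrera (2010) for regression. Both papers restrict the size of the neighborhood. In regression, the admissible size also depends on how much leverage the contamination may have. Davies (1993) showed that S-functionals satisfy an exact Hölder condition of order $1/2$ at normal models. The same square-root effect drives our lower bound.

#### 2.2.2 Finite-sample intervals

Huber (1968) gave finite-sample robust confidence limits for location with known scale. Romano and Wolf (2000) showed that guaranteed coverage and efficient asymptotic length are compatible for a bounded mean. Derumigny, Girard and Guyonvarch (2025) treat means and least squares regression under moment restrictions.

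We will use the bound for a mean studied by Gaffke (2005) and by Learned-Miller and Thomas (2020). Vlassis and Thomas (2026) proved its validity, and Ming *et al.* (2026) proved its asymptotic efficiency.

Takatsu and Kuchibhotla (2025) obtain confidence sets for possibly irregular risk minimizers by comparing losses with those of a pilot fit. They study the rates at which these sets shrink.

I know of no earlier result that determines the best asymptotic length for MM-regression over a full contamination neighborhood.

## 3 Objectives

Our first aim is to replace the asymptotic justification in Theorem 5 of Salibián-Barrera (1998) by a coverage inequality that holds for each $n$ and each $F$, without lengthening the interval (3) to first order at regular $F$.

Our second aim is to obtain the same guarantee for MM-regression, and to find exactly how much length it costs.

## 4 Significance

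A contamination neighborhood allows arbitrary outliers, so conditions on the contaminated distribution are hard to justify. Our coverage statements need no moments, no nonsingular derivative and no uniqueness of the solution. For location they need no smoothness of the scores.

The results also separate the two models. For location, guaranteed coverage costs nothing to first order. For the usual bisquare MM-estimate, the nominal 95% interval (3) has limiting worst-case coverage below 0.65 on every contamination neighborhood of a regular normal model. Restoring the level requires an interval about 2.36 times as long, and that length suffices.

## 5 Approach

Fix $0<\alpha<1$ and $n\ge3$, and put

$$m=\lfloor n/\log n\rfloor,\quad N=n-m,\quad \gamma=\frac{\alpha}{6\log n},\quad \alpha'=\alpha-6\gamma,\quad r_n=\sqrt{\frac{\log n}{n}}.$$

The first $N$ observations form the main sample, with empirical distribution $F_N$. The other $m$ form a pilot sample, with empirical distribution $F_m$. A hat marks a measurable function of the pilot sample.

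Each candidate $\theta$ is tested in two stages. A screening stage removes candidates that are far from the truth. A second stage bootstraps the linearly corrected scores. The interval $I_n$ is the smallest interval containing the coordinate of interest of every retained candidate.

This treatment of nuisance parameters follows Berger and Boos (1994) and Chaudhuri and Zivot (2011). Resampling the scores instead of refitting goes back to Hu and Zidek (1995).

We will use one standard fact. If $g$ has bounded variation, the functions $\mathbf z\mapsto g(a'\mathbf z+c)$ form a bounded class of VC type (Nolan and Pollard, 1987). This class is therefore Donsker, and it is Glivenko–Cantelli uniformly in the underlying distribution. Statements about suprema are understood in outer probability.

### 5.1 Bootstrap

Let $|f|\le M$, with $M$ known. Let $(W_0,\dots,W_N)$ be uniform on the probability simplex and independent of the data. With $P^*$ denoting probability over the weights, define

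$$f^*=W_0M+\sum_{i=1}^NW_if(\mathbf z_i),\qquad U_a(f)=\sup\{u:P^*(f^*\ge u)>a\}.$$

Thus $U_a(f)$ is a quantile of Rubin's (1981) bootstrap, after one extreme point has been added to the sample. We need the i.i.d. case of the following result.

**Theorem (Vlassis and Thomas).** *Let $X_1,\dots,X_N$ be independent nonnegative variables with means at most 1. For $0<a<1$,*

$$P\Big\{P^*\Big(\sum_{i=1}^NW_iX_i\le1\Big)\le a\Big\}\le a.$$

The next lemma lists all the properties of $U_a$ that we use. For fixed $f$, part 3 is the efficiency result of Ming *et al.* (2026).

**Lemma 1** *Let $0<a<1$.*

1. *For a sample from any $F$, $P\{U_a(f)<Ff\}\le a$.*
2. *For any data, $U_a(f)\le F_Nf+\sqrt{F_Nf^2/(Na)}+3M/(N\sqrt a)$.*
3. *Consider any sequence of data sets and functions such that $M/\sqrt N\to0$ and the sample variance of $f$ tends to $\sigma^2>0$. Then $\sqrt N\,(U_a(f)-F_Nf)\to\sigma z_a$, uniformly for $a$ in compact subsets of $(0,1)$.*

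**Proof of lemma 1:**

1. The case $Ff=M$ is trivial. Otherwise put $X_i=(M-f(\mathbf z_i))/(M-Ff)$. Then $\sum_{i\ge1} W_iX_i\le1$ is equivalent to $f^*\ge Ff$. If $U_a(f)<Ff$, this event has $P^*$-probability at most $a$. Apply the theorem above.

2. We have $E^*f^*\le F_Nf+2M/N$ and $\mathrm{Var}^*f^*\le(NF_Nf^2+M^2)/N^2$. Apply Chebyshev's inequality.

3. Write $W_i=E_i/\sum_jE_j$, with independent standard exponential $E_j$. Then
$$\sqrt N(f^*-F_Nf)=\frac{\sqrt N}{\sum_jE_j}\Big\{\sum_{i=1}^N(E_i-1)\big(f(\mathbf z_i)-F_Nf\big)+E_0(M-F_Nf)\Big\}.$$
The $E_0$ term is negligible, and the Lyapunov ratio of the sum is $O(M/\sqrt N)$. The limit law is $N(0,\sigma^2)$, so the quantiles converge. ∎

### 5.2 Robust Bootstrap for Location and Scale

Let $\hat\theta=(\hat t,\hat s)$ minimize $|F_m\Psi_\theta|$ to within $1/m$. Let $\hat D$ be the matrix of forward difference quotients of $\theta\mapsto F_m\Psi_\theta$ at $\hat\theta$, with step $\hat s\,m^{-1/4}$. With $e=(1,0)'$, put

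$$\xi_\theta=-e'\hat D^{-1}\Psi_\theta,$$

or $\xi_\theta=0$ if $\hat D$ is singular. In the regular case, $F_N\xi_{\theta_F}$ agrees to first order with the location coordinate of the centered and corrected statistic of Salibián-Barrera (1998).

In each bound below, $M$ is the supremum norm of the function concerned. We retain $\theta$ if it passes both stages:

- *Screening:* $U_\gamma(f)\ge0$ whenever $f$ is a coordinate of $\Psi_\theta$ or of $-\Psi_\theta$.
- *Second stage:* $U_{\alpha'/2}(\xi_\theta)\ge0$ and $U_{\alpha'/2}(-\xi_\theta)\ge0$.

For the statement on length, we call $F$ *regular* if it has a solution $\theta_F$ of (1) with the following properties.

- $\inf_{|\theta-\theta_F|\ge\delta}|F\Psi_\theta|>0$ for every $\delta>0$.
- For a nonsingular matrix $D$, as $u\to0$,
$$F\Psi_{\theta_F+u}=Du+O\big(|u|/\log(1/|u|)\big). \tag{4}$$
- The map $\theta\mapsto\Psi_\theta$ is continuous in $L^2(F)$ at $\theta_F$, and $\mathrm{IF}=-e'D^{-1}\Psi_{\theta_F}$ has variance $\sigma^2>0$.

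Only the expected scores have to be smooth. For example, the remainder bound in (4) holds for Huber's scores when $F$ has a bounded density.

**Theorem 1** *Let $\psi$ and $\chi$ be bounded Borel functions.*

1. *For every $n\ge3$, every $F$ and every solution $(T_F,s_F)$ of (1),*
$$P_F(T_F\in I_n)\ge1-\alpha.$$
2. *Suppose that $\psi$ and $\chi$ have bounded variation and that $F$ is regular. Let $(T_n,S_n)$ solve $F_n\Psi_\theta=o_p(n^{-1/2})$. Then*
$$\sup_{t\in I_n}\sqrt n\,|t-T_n|\le z_{\alpha/2}\,\sigma+o_p(1),$$
*and the coverage probability tends to $1-\alpha$.*

**Proof of theorem 1:**

1. Condition on the pilot sample. At $\theta_F$ all six tested functions have mean zero. By lemma 1(1), $\theta_F$ is rejected with probability at most $4\gamma+\alpha'\le\alpha$.

2. All estimates below are uniform over the candidates that pass the screening. For these candidates, lemma 1(2) gives $|F_N\Psi_\theta|=O(r_n)$. The Donsker property then gives $|F\Psi_\theta|=O_p(r_n)$, and regularity yields $\theta-\theta_F=O_p(r_n)$.

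   Since $|F_m\Psi_{\hat\theta}|\le|F_m\Psi_{\theta_F}|+1/m$, the same rate holds for $\hat\theta$. It follows from (4) that
$$\hat D-D=O_p(m^{-1/4}+1/\log n).$$

   Asymptotic equicontinuity, (4) and $r_n/\log n=o(n^{-1/2})$ give
$$F_N\Psi_\theta=F_N\Psi_{\theta_F}+D(\theta-\theta_F)+o_p(n^{-1/2}).$$
   The same expansion for the full sample gives $T_n=T_F+F_n\mathrm{IF}+o_p(n^{-1/2})$. As $m/n\to0$, we also have $(F_N-F_n)\mathrm{IF}=o_p(n^{-1/2})$. Hence
$$F_N\xi_\theta=T_n-t+o_p(n^{-1/2}).$$

   The functions $\xi_\theta$ are bounded by $O_p(1)$, and their sample variances tend to $\sigma^2$. By lemma 1(3), passing the second stage implies $\sqrt N|F_N\xi_\theta|\le z_{\alpha/2}\sigma+o_p(1)$. This proves the bound. Together with part 1 and the central limit theorem, it gives the limiting coverage. ∎

### 5.3 Robust Bootstrap for Regression

The regression score is unbounded in $\mathbf x$, so the preceding construction does not apply. We will use the boundedness of the loss instead.

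Let $\nabla$ denote differentiation in $u$. At an MM-solution $\theta_F=(\beta_{0F},\beta_{1F},s_F)$, put $H_j=F\nabla^2\ell_j$ and $d=F\partial_s\ell_0$, and define

$$\begin{gathered}
v=H_1^{-1}e,\qquad \tau=e'v,\qquad \kappa=v'F(\partial_s\nabla\ell_1)/d,\\
\mathrm{IF}=-v'\nabla\ell_1+\kappa(\ell_0-b),\qquad \sigma^2=F(\mathrm{IF}^2).
\end{gathered} \tag{5}$$

We call $F$ *regular* if it has an MM-solution with the following properties.

- $F|\mathbf x|^4<\infty$.
- The minima are well separated: $\inf_{|u-\beta_{jF}|\ge\delta}F\ell_j(u,s_F)>F\ell_j(\beta_{jF},s_F)$ for $j=0,1$ and all $\delta>0$.
- $H_0$ and $H_1$ are positive definite, $d<0$, and $\sigma>0$.

The construction is motivated by the following calculation. Moving the coefficient by $B/\sqrt n$ raises the expected loss by about $B^2/(2\tau n)$. A leverage point with that much probability can therefore move $T_F$ by $B/\sqrt n$. The point is absent from the sample with probability about $e^{-B^2/(2\tau)}$. This suggests the error probability

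$$\Gamma(q;\sigma,\tau)=\max_{B\in\mathbb R}\ e^{-B^2/(2\tau)}\,P(|\sigma\zeta+B|>q). \tag{6}$$

The function $\Gamma$ is jointly continuous, and it decreases strictly from 1 to 0 as $q$ runs over $[0,\infty)$. So the equation

$$\Gamma(Q;\sigma,\tau)=\alpha$$

defines a continuous function $Q=Q(\alpha,\sigma,\tau)\ge\sigma z_{\alpha/2}$.

#### 5.3.1 The interval

Let $\hat\theta=(\hat\beta_0,\hat\beta_1,\hat s)$ be an MM-solution for $F_m$. If there is none, put $I_n=\mathbb R$.

*Screening.* A candidate $\theta=(\beta_0,\beta_1,s)$ passes if $U_\gamma(f)\ge0$, with $M=1$, for the four functions

$$\pm\big(\ell_0(\beta_0,s)-b\big),\qquad \ell_j(u_j,s)-\ell_j(\beta_j,s)\quad(j=0,1), \tag{7}$$

where $u_j=\hat\beta_j$, and also for $f=b-\ell_1(\beta_1,s)$.

*Second stage.* Compute $\hat v,\hat\tau,\hat\kappa,\hat\sigma$ from (5) at $(F_m,\hat\theta)$, and set

$$t_0=N^{-1/3},\quad \hat M=N^{1/4}\|\rho_1'\|_\infty+|\hat\kappa|,\quad K=(1+\gamma)\hat\tau,\quad \bar\tau=K(1+2\hat Mt_0),$$

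$$\bar B=\sqrt{2\bar\tau\log(1/\alpha')},\qquad \hat Q=Q(\alpha',\hat\sigma,\bar\tau),\qquad a(B)=1-\Phi\big((\hat Q-B)/\hat\sigma\big).$$

We omit this stage unless these quantities are defined, $\hat\tau>0$, $\hat\sigma>0$ and $\bar B\le\sqrt NKt_0$.

For a candidate $\theta$, write $r=(y-\mathbf x'\beta_1)/s$ and $w=\hat v'\mathbf x/s$. Let $A=\{|w|\le N^{1/4}\}$ be the region of moderate leverage. Define the corrected score and a bound on the curvature by

$$\xi=w\rho_1'(r)+\hat\kappa\big(\ell_0(\beta_0,s)-b\big),\qquad k=1_A\,w^2\max_{|t|\le t_0}\rho_1''(r-tw).$$

In $U_a$ we use $M=\hat M$ for $\pm\xi$, which is a valid bound on $A$, and $M=\sqrt N\|\rho_1''\|_\infty$ for $k$. The second stage rejects $\theta$ if all three of the following hold.

(a) Every observation in the main sample lies in $A$.

(b) $U_\gamma(k)\le K$.

(c) For every $|B|\le\bar B$, we have $B/\sqrt N\notin\big[-U_{a(B)}(-\xi),\ U_{a(-B)}(\xi)\big]$.

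**Theorem 2** *Let $\rho_0$ and $\rho_1$ be as in section 2.1.2.*

1. *For every $n\ge3$, every distribution $F$ on $\mathbb R^{1+p}$ and every MM-solution for $F$,*
$$P_F(T_F\in I_n)\ge1-\alpha.$$
2. *If the data come from a regular $F$, then*
$$\sup_{t\in I_n}\sqrt n\,|t-T_n|\le Q(\alpha,\sigma,\tau)+o_p(1).$$
3. *Let $F$ be regular and give no mass to any hyperplane through the origin of $\mathbb R^{1+p}$. Let $\bar\epsilon<\min(b,1-b)$. If the data come from any $G_n\in\mathcal Q_{\epsilon_n}(F)$ with $\epsilon_n\le\bar\epsilon$, then*
$$\sup_{t\in I_n}|t-T_F|=O_p\big(\sqrt{\epsilon_n}+r_n\big).$$

With $b=1/2$, part 3 shows that the interval stays bounded in probability under any fixed fraction of contamination below one half.

#### 5.3.2 Proofs

The derivatives $\rho_j'$ have compact support. Hence $\ell_j$ is Lipschitz in $\log s$, uniformly in $u$ and $\mathbf z$. For $s$ near $s_F$, its derivatives of order $i\le2$ in $(u,s)$ are bounded by $C(1+|\mathbf x|)^i$. Its second derivatives have Lipschitz constant $C(1+|\mathbf x|)^3$. These bounds justify all the Taylor expansions below.

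**Lemma 2** *Let $F$ be regular and let $\eta_n\to0$. Let $P_n$ be possibly random distributions such that*

- *$\sup_{j,u,s}|(P_n-F)\ell_j(u,s)|=o_p(1)$ and $P_n|\mathbf x|^3=O_p(1)$;*
- *$(P_n-F)g=O_p(\eta_n)$ whenever $g$ is a derivative of $\ell_j$ of order 0, 1 or 2 at $\theta_F$.*

*Let $u_j=\beta_{jF}+O_p(\eta_n)$ and $0\le\delta_n=O_p(\eta_n)$. Then $\theta-\theta_F=O_p(\eta_n)$, uniformly over all $\theta$ for which the four functions (7) satisfy*

$$P_nf\ge-\delta_n\big(\sqrt{P_nf^2}+\delta_n\big). \tag{8}$$

*Moreover, every distribution $P$ for which $\sup_{j,u,s}|(P-F)\ell_j(u,s)|$ is small enough has an MM-solution.*

**Proof of lemma 2:**

*Consistency.* By (8), $Ff\ge-o_p(1)$ for each function in (7). In particular $F\ell_0(u_0,s)\ge b-o_p(1)$. Since $\ell_0$ is nonincreasing in $s$ and $d<0$, this forces $s\le s_F+o_p(1)$. Therefore

$$F\ell_0(\beta_0,s_F)\le F\ell_0(\beta_0,s)+o_p(1)\le b+o_p(1),$$

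and separation gives $\beta_0=\beta_{0F}+o_p(1)$. The second inequality and $d<0$ now force $s\ge s_F-o_p(1)$. Finally, $F\ell_1(\beta_1,s_F)\le F\ell_1(\beta_{1F},s_F)+o_p(1)$, so $\beta_1=\beta_{1F}+o_p(1)$.

*Rate.* Put $\Delta_j=|\beta_j-u_j|$. With probability tending to one, the Hessians $P_n\nabla^2\ell_j$ are uniformly positive definite between $u_j$ and $\beta_j$. Also $P_n\nabla\ell_j(u_j,s)=O_p(\eta_n+|s-s_F|)$, and the loss differences in (7) have $P_nf^2=O_p(\Delta_j^2)$. Thus (8) gives

$$\Delta_j^2\le O_p(\eta_n+|s-s_F|)\,\Delta_j+O_p(\eta_n^2),$$

so $\Delta_j=O_p(\eta_n+|s-s_F|)$. The first two functions in (7) give

$$O_p(\eta_n)=P_n\ell_0(\beta_0,s)-b=d(s-s_F)+O_p(\eta_n)+o_p(|\theta-\theta_F|),$$

because $F\nabla\ell_0=0$ at $\theta_F$. These two estimates prove the rate.

*Existence.* The function $s\mapsto\inf_uP\ell_0(u,s)-b$ is continuous. For $P=F$ it is positive below $s_F$ and negative above it, by separation and $d<0$. For $P$ close to $F$ it therefore has a zero close to $s_F$. At that zero, separation confines both infima in (2) to compact sets, so they are attained. ∎

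We record how the lemma applies to our procedure. Suppose that the data come from $G_n\in\mathcal Q_{\epsilon_n}(F)$, with $F$ regular and $\epsilon_n\to0$. Each of the two subsamples can be obtained from a sample from $F$ by replacing a fraction $\epsilon'=O_p(\epsilon_n)$ of its points. Let $P_n$ be the empirical distribution before replacement, and let $\eta_n=\sqrt{\epsilon_n}+r_n$. The two conditions on $P_n$ hold.

The pilot solution exists with probability tending to one. It satisfies (8) for the pilot sample, with $u_j=\beta_{jF}$ and $\delta_n=\sqrt{2\epsilon'}$. By lemma 1(2), every screened candidate satisfies (8) for the main sample, with $u_j=\hat\beta_j$ and $\delta_n=2\sqrt{\epsilon'}+2(N\gamma)^{-1/2}$. Two applications of lemma 2 give

$$|\hat\theta-\theta_F|+\sup_{\theta\text{ screened}}|\theta-\theta_F|=O_p(\sqrt{\epsilon_n}+r_n). \tag{9}$$

**Proof of theorem 2:**

1. Condition on the pilot sample, and let $\theta$ be the given MM-solution. By (2) and $\rho_1\le\rho_0$, the five screening functions have nonnegative means. The screening therefore rejects $\theta$ with probability at most $5\gamma$.

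   If $Fk>K$, condition (b) has probability at most $\gamma$, and we are done. Assume that $Fk\le K$. It suffices to show that (a) and (c) hold together with probability at most $\alpha'$.

   Let $\omega=F(A^c)$. We may assume $\omega<1$, since otherwise (a) has probability zero. Put $\mu=E_F(\xi\mid A)$ and $g=F(1_Aw\rho_1'(r))$.

   Replacing $\beta_1$ by $\beta_1+t\hat v$ changes $r$ to $r-tw$, and it cannot decrease $F\ell_1$. Outside $A$ the loss increases by at most 1. On $A$ we use Taylor's formula. Hence
$$0\le\omega-tg+Kt^2/2\qquad\text{for }|t|\le t_0.$$
   Since $F(\ell_0-b)=0$, we have $g=(1-\omega)\mu+\hat\kappa F\{1_{A^c}(\ell_0-b)\}$. Thus $|g-\mu|\le2\hat M\omega$, and
$$(1+2\hat Mt_0)\,\omega\ge t|\mu|-Kt^2/2\qquad\text{for }0\le t\le t_0.$$
   Taking $t=\min(|\mu|/K,t_0)$ gives $\omega\ge\min(|\mu|,Kt_0)^2/(2\bar\tau)$. Put $B=\sqrt N\mu$. Since $\bar B\le\sqrt NKt_0$,
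$$P\{\text{(a)}\}=(1-\omega)^N\le\exp\big\{-\min(|B|,\bar B)^2/(2\bar\tau)\big\}. \tag{10}$$

   If $|B|>\bar B$, the right side of (10) is $\alpha'$, as required.

   Now let $|B|\le\bar B$. Given (a), the main sample is i.i.d. from $F(\cdot\mid A)$, under which $|\xi|\le\hat M$ and $\xi$ has mean $B/\sqrt N$. By lemma 1(1), the conditional probability of (c) is at most $a(B)+a(-B)$. This sum equals $P(|\hat\sigma\zeta+B|>\hat Q)$. Therefore
$$P\{\text{(a) and (c)}\}\le e^{-B^2/(2\bar\tau)}P(|\hat\sigma\zeta+B|>\hat Q)\le\alpha'.$$

2. All estimates are uniform over screened candidates. By (9) with $\epsilon_n=0$, these candidates and $\hat\theta$ lie within $O_p(r_n)$ of $\theta_F$. Consequently $(\hat v,\hat\tau,\hat\kappa)=(v,\tau,\kappa)+O_p(r_n)$ and $\hat M=O_p(N^{1/4})$. In probability, $\hat\sigma\to\sigma$, $\bar\tau\to\tau$, $\hat Q\to Q$, and $\bar B$ tends to a finite limit. So the second stage is carried out with probability tending to one.

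   The fourth moment gives $\max_i|\mathbf x_i|=o_p(N^{1/4})$, so (a) holds with probability tending to one. On that event, the derivative bounds give $F_Nk=\tau+O_p(N^{-1/3})$ and $F_Nk^2=O_p(1)$. By lemma 1(2),
$$U_\gamma(k)\le\tau+O_p(N^{-1/3}).$$
   Since $K=\tau+\gamma\tau+O_p(r_n)$, condition (b) also holds with probability tending to one.

   Expand $F_N\xi$ around $\theta_F$. The terms in $s-s_F$ cancel by the choice of $\kappa$. The term in $\beta_0-\beta_{0F}$ vanishes because $F\nabla\ell_0=0$. We obtain
$$F_N\xi=F_N\mathrm{IF}-(e'\beta_1-T_F)+O_p(r_n^2).$$
   Lemma 2 and the same expansion, applied to the full-sample solution, give $T_n=T_F+F_n\mathrm{IF}+o_p(n^{-1/2})$. Hence
$$F_N\xi=T_n-e'\beta_1+o_p(n^{-1/2}). \tag{11}$$

   The sample variance of $\xi$ tends to $\sigma^2$. By lemma 1(3), uniformly in $|B|\le\bar B$, the endpoints of the interval in (c), multiplied by $\sqrt N$, are
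$$\sqrt NF_N\xi+B\mp Q+o_p(1).$$
   A candidate can therefore be retained only if $\sqrt N|F_N\xi|\le Q+o_p(1)$. Now apply (11).

3. By passing to subsequences, we may assume that $\epsilon_n$ tends to zero or is bounded away from zero. The first case is (9). In the second case it suffices to show that $I_n$ is bounded in probability.

   The hyperplane condition and compactness of the sphere give $\sup_{|a|=1}F(|a'\mathbf z|\le\delta)\to0$ as $\delta\to0$. Hence $F\ell_j(u,s)\to1$ as $s/(1+|u|)\to0$. Also $F\ell_j(u,s)\to0$ as $s/(1+|u|)\to\infty$, and
$$(1-\bar\epsilon)F\ell_j\le G_n\ell_j\le\bar\epsilon+F\ell_j.$$
   By the uniform Glivenko–Cantelli property, there are constants $\lambda>0$ and $0<c_1<c_2$ with the following property. With probability tending to one, both $P=F_m$ and $P=F_N$ satisfy
$$\begin{aligned}P\ell_j(u,s)&>b+\lambda&&\text{whenever }s\le c_1(1+|u|),\\ P\ell_j(u,s)&<b-\lambda&&\text{whenever }s\ge c_2(1+|u|).\end{aligned}$$

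   On this event, $\inf_uF_m\ell_0(u,s)$ crosses $b$ between $c_1$ and $c_2$. At the crossing, the infima in (2) are attained on a compact set. So the pilot solution exists, and it satisfies $\hat s\le c_2$ and $1+|\hat\beta_0|\le c_2/c_1$.

   A screened candidate has $F_N\ell_0(\hat\beta_0,s)\ge b-o(1)$, so $s\le c_2^2/c_1$. It also has $F_N\ell_1(\beta_1,s)\le b+o(1)$, so $|\beta_1|\le c_2^2/c_1^2$. ∎

### 5.4 The Shortest Possible Interval

We now show that the calculation behind (6) is also a lower bound. The use of a point mass that the sample may miss goes back to Bahadur and Savage (1956). Here the bounded loss limits its effect to order $n^{-1/2}$, the same order as the sampling error. We measure length in probability, in the manner of Romano and Wolf (2000).

For each $G$ that has MM-solutions, select any one of them to define $T_G$. The infima below are over such $G$.

**Theorem 3** *Let $F$ be regular in the sense of section 5.3, and let $\epsilon>0$ and $q>0$. Let $J_n$ be any sequence of intervals, possibly randomized, and write $Q=Q(\alpha,\sigma,\tau)$.*

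1. *If $P_F\{J_n\subset[T_n-q/\sqrt n,\ T_n+q/\sqrt n]\}\to1$, then*
$$\limsup_n\inf_{G\in\mathcal Q_\epsilon(F)}P_G(T_G\in J_n)\le1-\Gamma(q;\sigma,\tau).$$
*The right side is below $1-\alpha$ whenever $q<Q$.*

2. *Suppose that $\pi\sigma^2\log(1/(2\alpha))\ge\tau$ and that*
$$\liminf_n\inf_{G\in\mathcal Q_\epsilon(F)}P_G(T_G\in J_n)\ge1-\alpha.$$
*If $P_F\{\mathrm{length}(J_n)\le2q/\sqrt n\}\to1$, then $q\ge Q$.*

**Proof of theorem 3:**

We first construct the distributions used in both parts. Let $g_n$ be $\mathrm{IF}$ truncated at $\pm n^{1/4}$ and then centered under $F$. For fixed $h\in\mathbb R$ and large $n$, define

$$dF_{n,h}=\Big(1+\frac{h\,g_n}{\sigma^2\sqrt n}\Big)dF.$$

These densities tend to 1 uniformly, and $g_n\to\mathrm{IF}$ in $L^2(F)$. The corresponding sampling experiments are locally asymptotically normal with information $\sigma^{-2}$. In particular, they are contiguous to sampling from $F$.

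Fix $B\in\mathbb R$, a number $c>B^2/(2\tau)$ and any vector $\mathbf x_0$. Put

$$t_n=T_F+\frac{h+B}{\sqrt n},\qquad \mathbf z_n^\circ=\big(\mathbf x_0'\beta_{1F}+nt_n,\ \mathbf x_0+ne\big),\qquad G_n=\Big(1-\frac cn\Big)F_{n,h}+\frac cn\,\delta_{\mathbf z_n^\circ}.$$

When $e$ selects a slope, $\mathbf x_0$ can be chosen so that an intercept coordinate remains equal to 1. For large $n$ we have $G_n\in\mathcal Q_\epsilon(F)$. We claim that

$$T_{G_n}=t_n+O(1/n). \tag{12}$$

Apply lemma 2 with $P_n=F_{n,h}$, $u_j=\beta_{jF}$ and $\eta_n=n^{-1/2}$. It shows that $G_n$ has MM-solutions and that each of them satisfies $\theta-\theta_F=O(n^{-1/2})$. The scale equation then gives

$$d(s-s_F)=-F_{n,h}\big(\ell_0(\beta_{0F},s_F)-b\big)+O(1/n).$$

For $u-\beta_{1F}=O(n^{-1/2})$, Taylor's formula gives

$$F_{n,h}\ell_1(u,s)=C_n+\tfrac12(u-\bar\beta)'H_1(u-\bar\beta)+o(1/n),$$

where $C_n$ does not depend on $u$ and

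$$\bar\beta=\beta_{1F}-H_1^{-1}\big\{F_{n,h}\nabla\ell_1+(s-s_F)F\partial_s\nabla\ell_1\big\},$$

with derivatives evaluated at $\theta_F$. By (5),

$$e'\bar\beta=T_F+F_{n,h}\mathrm{IF}+O(1/n)=T_F+(h+o(1))/\sqrt n.$$

Consider the competitor $u=\bar\beta+v(t_n-e'\bar\beta)/\tau$. It has $e'u=t_n$, so its loss at $\mathbf z_n^\circ$ tends to zero. Therefore

$$G_n\ell_1(u,s)=(1-c/n)C_n+\big(B^2/(2\tau)+o(1)\big)/n.$$

If $\beta_1$ had loss 1 at $\mathbf z_n^\circ$, its objective would be at least $(1-c/n)C_n+(c-o(1))/n$. This would contradict minimality. Hence its residual at $\mathbf z_n^\circ$ is bounded, which proves (12).

Finally, $G_n\ge(1-c/n)F_{n,h}$ as measures, so

$$P_{G_n}(T_{G_n}\notin J_n)\ge(1-c/n)^n\,P_{F_{n,h}}(T_{G_n}\notin J_n). \tag{13}$$

1. Take $h=0$. Under $F$, $\sqrt n(T_n-T_{G_n})$ converges in law to $\sigma\zeta-B$. The lower limit of the right side of (13) is thus at least $e^{-c}P(|\sigma\zeta+B|>q)$. Let $c\downarrow B^2/(2\tau)$ and maximize over $B$.

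2. Let $B_*\ge0$ attain the maximum in $\Gamma(Q;\sigma,\tau)$. We first show that $B_*<Q$.

   Taking $B=Q$ in (6) gives $Q^2\ge2\tau\log(1/(2\alpha))$. Our assumption then gives $Q/\tau\ge\sqrt{2/\pi}/\sigma$. For $B\ge Q$ we have $P(|\sigma\zeta+B|>Q)\ge1/2$. So the logarithmic derivative in $B$ of the expression maximized in (6) is strictly less than
$$-Q/\tau+\sqrt{2/\pi}/\sigma\le0.$$
   Hence $B_*<Q$.

   Suppose that $q<Q$, and choose $q'$ with $\max(q,B_*)<q'<Q$. Let $V_n=\sqrt n(\text{midpoint of }J_n-T_F)$, with $V_n=0$ if the midpoint is undefined. By contiguity, the length bound holds with probability tending to one under each $F_{n,h}$. From (12), (13) and the coverage assumption, for every $h$ and both signs,
$$\limsup_nP_{F_{n,h}}\big(|V_n-h\pm B_*|>q'\big)\le\alpha\,e^{B_*^2/(2\tau)}.$$

   The average of the two indicators is $L(V_n-h)$, where
$$L(x)=\tfrac12\,1\{|x|>q'-B_*\}+\tfrac12\,1\{|x|>q'+B_*\}.$$
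   This loss is symmetric, lower semicontinuous and nondecreasing in $|x|$. For such a loss, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that
$$\sup_{S\text{ finite}}\liminf_n\max_{h\in S}E_{F_{n,h}}L(V_n-h)\ge EL(\sigma\zeta).$$
   Since $EL(\sigma\zeta)=P(|\sigma\zeta+B_*|>q')$, we obtain
$$\alpha\ge e^{-B_*^2/(2\tau)}P(|\sigma\zeta+B_*|>q')>\Gamma(Q;\sigma,\tau)=\alpha,$$
   a contradiction. ∎

As an example, consider a regular linear model with normal errors independent of $\mathbf x$, and suppose that the S-scale is calibrated to their standard deviation. Then $\kappa=0$ and

$$\sigma^2/\tau=E\rho_1'(\zeta)^2\big/E\rho_1''(\zeta),$$

whatever the design and the dimension. For the bisquare with tuning constant 4.685, which has 95% efficiency, this ratio is about 0.218. The condition in part 2 then holds for all $\alpha\le0.1$. Numerical evaluation of (6) gives

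$$Q(0.05,\sigma,\tau)\approx4.62\,\sigma,\qquad \Gamma(1.96\,\sigma;\sigma,\tau)\approx0.358.$$

These are the figures behind section 4.

### 5.5 Challenges

The following matters are not settled by our theorems.

a) As in Theorem 5 of Salibián-Barrera (1998), the target is the population value at the distribution generating the data. If a bound on its bias is available, widening $I_n$ by that bound gives finite-sample coverage of the parameter of the central model. Theorem 3 says nothing about the best length for that other target.

b) Each bootstrap replicate is a weighted mean and needs no refitting. Finding the endpoints of $I_n$, however, requires a search over $\theta$, which may be nonconvex. We have not analyzed its cost or the Monte Carlo error in the bootstrap quantiles.

c) The pilot size and the thresholds were chosen to keep the proofs short. Coverage is guaranteed for every $n\ge3$, but the length may approach its asymptotic bound slowly.

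d) The sharp constant is proved only at regular distributions. When the condition in theorem 3(2) fails, we have not excluded a shorter interval with a different center.
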